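\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Lv}{\mathcal L_1}
\newcommand{\Rad}{\mathcal R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title[Greedy Training on Critical Besov Classes]
{Lower Bounds for Orthogonal Greedy Training of Shallow $\text{ReLU}^k$ Networks on Critical Besov Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Orthogonal greedy algorithm, critical Besov spaces, shallow neural networks, saturation, lower bounds}
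\subjclass[2020]{41A25, 41A40, 41A46, 46E35}

\begin{document}

\begin{abstract}
We study the orthogonal greedy algorithm in $H^m(\Omega)$ for
$\operatorname{ReLU}^k$ ridges with unit directions and bounded biases. Here
$\Omega\subset\R^d$ is a bounded Lipschitz domain, $d\ge2$, $k\ge1$, and
$0\le m\le k$. On the critical Besov space $B_{p,q}^{k+d/p}(\Omega)$ with
$0<p<1$ and $0<q\le1$, the algorithm is known to converge with exponent
$\gamma=\frac12+\frac{k-m+1/2}{d}$. For $d\ge3$, Wang showed that best
$n$-term approximation has the larger exponent
$\min\{\frac{k-m+d/2}{d-1},\gamma+\frac{1/p-1}{d}\}$. We construct one
function in this space on which every run of the algorithm, exact or with a
fixed weakness parameter, has error at least a constant multiple of
\[
 n^{-\gamma-\frac{1/p-1}{2d}-\eps}
\]
at every width $n$, for each fixed $\eps>0$. Greedy training therefore misses
the optimal rate by a power of $n$ when $d\ge3$ and $p>\frac{d-1}{d+2k-2m}$.
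For sufficiently small weakness parameters, we prove that the worst error over
the Besov unit ball and all admissible selections has exact order
$n^{-\gamma}$. Both results follow from a two-sided law for each
non-polynomial target in the space: the squared error is comparable to the
smallest maximal residual correlation observed so far, and to a quantity
determined by the distances between the selected parameters. The precise
exponent under exact selection remains open.
\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:introduction}

An approximation rate is useful to a neural-network PDE solver only if a
training procedure attains it. For shallow networks, the orthogonal greedy
algorithm is one of the few procedures with a convergence theory. It adds the
neuron most correlated with the residual and then solves a Galerkin problem in
the span of all selected neurons \cite{SHJHX2023}. On the variation space of
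the $\operatorname{ReLU}^k$ dictionary it attains the optimal rate
\cite{SiegelXuOGA,LiSiegel2024}.

This paper asks whether the algorithm remains optimal on smoother classes. Li
and Wang \cite{LiWang2026} embedded the critical Besov space
$B_{p,q}^{k+d/p}(\Omega)$, with $0<p<1$ and $0<q\le1$, into the variation
space, so the greedy guarantee applies there. Wang \cite{Wang2026} then
determined the best $n$-term exponent on this space for $d\ge3$. It exceeds the
variation-space exponent, even under a fixed coefficient budget. He proposed
his rate as a benchmark for greedy training, without claiming that such
training reaches it.

We show that in general it does not. In the regime where directions and biases
both limit approximation, the algorithm recovers at most half of the
improvement in the exponent. If neurons need only be selected up to a small
fixed fraction of the maximal correlation, it recovers none of the improvement
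in the worst case.

\paragraph{Why half of the improvement is lost.}
The algorithm ranks neurons by correlation, while its error is measured in
$H^m$. Write $\gamma$ for the variation-space exponent and
$G=\gamma+(1/p-1)/d$. A Besov-normalized row of bumps at scale $n^{-1/d}$ has
norm $n^{-G}$, so ignoring it would do no harm at width $n$. However, it has
correlation of order $n^{-\gamma-G}$ with the neurons in about $n$ separate
parameter cells. The maximal correlation stays near or above this level until
the algorithm has visited those cells. We prove that the error, which also
comes from the remaining part of the target, cannot meanwhile fall below the
square root of that level. This gives the exponent $(\gamma+G)/2$.

\subsection{Notation and statement of the main results}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, and let
$d\ge2$, $k\ge1$, and $0\le m\le k$ be integers. We write
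\[
 \langle u,v\rangle=\sum_{|\alpha|\le m}\int_\Omega D^\alpha u\,D^\alpha v,
 \qquad \|v\|^2=\langle v,v\rangle,
\]
and $\Pi_k$ for the polynomials of degree at most $k$. Fix
$b_0>1+\sup_\Omega|x|$. The dictionary consists of the ridges
\[
 \sigma_\theta(x)=(\omega\cdot x-b)_+^k,\qquad
 \theta=(\omega,b)\in\Theta:=\Sph^{d-1}\times[-b_0,b_0].
\]
The set $\Theta$ carries the Euclidean distance and the uniform probability
measure $d\theta$. The variation norm $\|f\|_{\Lv}$ is the least total
variation of a measure $\mu$ with $f=\int_\Theta\sigma_\theta\,d\mu$ in
$H^m(\Omega)$. The maximal correlation
$\|v\|_*=\max_\theta|\langle v,\sigma_\theta\rangle|$ satisfies
\begin{equation}\label{eq:duality}
 |\langle v,f\rangle|\le\|v\|_*\|f\|_{\Lv}.
\end{equation}

Let $\Lv^0$ be the closure of $C_c^\infty(\R^d)|_\Omega$ in $\Lv$. By
\cite[Theorem~1.1 and Corollary~2.4]{LiWang2026}, the space
$B_{p,q}^{k+d/p}(\Omega)$ embeds continuously into $\Lv$ for $0<p<1$ and
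$0<q\le1$. Test functions are dense in Besov spaces on $\R^d$ with finite
indices \cite{Triebel1983}. Hence
\begin{equation}\label{eq:embedding}
 B_{p,q}^{k+d/p}(\Omega)\hookrightarrow\Lv^0,\qquad 0<p<1,\quad0<q\le1.
\end{equation}

Given $f\in\Lv$ and parameters $\theta_1,\theta_2,\ldots$, put $V_0=\{0\}$ and
$V_j=\operatorname{span}\{\sigma_{\theta_1},\ldots,\sigma_{\theta_j}\}$. With
$P_j$ the orthogonal projection onto $V_j$, set
\[
 r_j=f-P_jf,\qquad t_j=\|r_j\|_*,\qquad T_n=\min_{0\le j<n}t_j.
\]
By \eqref{eq:duality},
\begin{equation}\label{eq:basic}
 \|r_j\|^2=\langle r_j,f\rangle\le t_j\|f\|_{\Lv}.
\end{equation}

\begin{definition}[Greedy runs and worst-case greedy error]
Let $0<\nu\le1$. A \emph{$\nu$-run} for $f$ is a sequence of parameters with
\begin{equation}\label{eq:selection}
 |\langle r_j,\sigma_{\theta_{j+1}}\rangle|\ge\nu t_j,\qquad j=0,1,\ldots.
\end{equation}
The run stops if $r_j=0$, and all later residuals are then zero. Let
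$E_{n,m}^\nu$ be the supremum of $\|r_n\|$ over all $f$ in the unit ball of
$B_{p,q}^{k+d/p}(\Omega)$ and all $\nu$-runs for $f$.
\end{definition}

The case $\nu=1$ is the orthogonal greedy algorithm with arbitrary
tie-breaking, and $\nu<1$ is its weak version \cite{Temlyakov2000}. By
\eqref{eq:basic}, the parameters of a run are distinct.

We use the exponents of \cite{Wang2026}:
\[
 \beta_m=k-m+\frac12,\qquad
 \gamma_m=\frac12+\frac{\beta_m}{d},\qquad
 A_m=\frac12+\frac{\beta_m}{d-1},\qquad
 G_{p,m}=\gamma_m+\frac{1/p-1}{d}.
\]
We abbreviate $\beta=\beta_m$ and $\gamma=\gamma_m$. Constants may depend on
$d,k,m,p,q,\nu,\Omega,b_0$ and on fixed cutoffs. They never depend on $n$ or
on the selected parameters.

\begin{theorem}[Limits of greedy training]\label{thm:main}
Let $d\ge2$, $0<p<1$, and $0<q\le1$.
\begin{enumerate}[label=(\roman*)]
\item There is a function $f_p\in B_{p,q}^{k+d/p}(\Omega)$, independent of
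$q$, compactly supported in $\Omega$, and smooth except at one point, with the
following property. For all $0<\nu\le1$ and $\eps>0$ there is $c>0$ such that
every $\nu$-run for $f_p$ satisfies
\[
 \|r_n\|\ge c\,n^{-(\gamma_m+G_{p,m})/2-\eps},\qquad n\ge1.
\]
\item For every $f\in\Lv^0\setminus\Pi_k$ there are $\nu_f>0$ and a
$\nu_f$-run with $\|r_n\|\simeq n^{-\gamma_m}$ for all $n\ge1$. The constants
depend on $f$.
\item There is $\nu_0>0$, independent of $p$ and $q$, such that for every
$0<\nu\le\nu_0$,
\[
 E_{n,m}^\nu\simeq n^{-\gamma_m},\qquad n\ge1.
\]
\end{enumerate}
\end{theorem}

For $d\ge3$ and $q\le(A_m+1/2)^{-1}$, \cite[Theorem~1.2]{Wang2026}
approximates every function of the critical space with $n$ neurons, a bounded
coefficient sum, and error $O(n^{-\Gamma_{p,m}})$, where
$\Gamma_{p,m}=\min\{A_m,G_{p,m}\}$. This applies to $f_p$. Since
$A_m-\gamma_m=\beta_m/(d(d-1))$, we have
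\[
 \frac{\gamma_m+G_{p,m}}2<\Gamma_{p,m}
 \quad\Longleftrightarrow\quad
 p>p_\dagger:=\frac{d-1}{d-1+2\beta_m}.
\]
Wang's transition occurs at $p_\ast=(d-1)/(d-1+\beta_m)>p_\dagger$. Thus exact
greedy selection loses a power of $n$ throughout his direction--bias regime,
at the transition, and in part of his angular regime. For example, take ReLU
in $H^1$ with $d=3$ and $p=4/5$. The best exponent is $3/4$, while the greedy
exponent lies between $2/3$ and $17/24$.

Part (ii) covers every non-polynomial target of the critical space and of
$C^\infty(\overline\Omega)$. No smoothness assumption can therefore improve
the rate $n^{-\gamma_m}$ for all weak runs.

Theorem~\ref{thm:main} rests on a description of the error in terms of the
selected parameters. For distinct $\theta_1,\ldots,\theta_n$ define
\[
 \rho_1=1,\qquad
 \rho_j=\min\Bigl\{1,\min_{i<j}|\theta_j-\theta_i|\Bigr\},\qquad
 S_n=\sum_{j=1}^n\rho_j^{-2\beta}\ge n.
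\]

\begin{theorem}[Two-sided error law]\label{thm:law}
Let $f\in\Lv^0\setminus\Pi_k$.
\begin{enumerate}[label=(\roman*)]
\item There is $c_f>0$ such that, for all $n\ge1$ and all distinct
$\theta_1,\ldots,\theta_n\in\Theta$,
\[
 \inf_{g\in V_n}\|f-g\|^2\ge c_fS_n^{-1}.
\]
\item No $\nu$-run for $f$ stops. With constants depending on $f$ and $\nu$,
every such run satisfies
\[
 \|r_n\|^2\simeq T_n\simeq S_n^{-1},\qquad n\ge1.
\]
\end{enumerate}
\end{theorem}

The threshold $\nu_0$ in Theorem~\ref{thm:main} is not explicit. For
$\nu>\nu_0$, and in particular for exact selection, we do not determine the
worst-case exponent. For these $\nu$ we also do not decide whether the
algorithm is optimal when $p\le p_\dagger$.

\paragraph{Comparison with adaptive finite elements.}
Standard adaptive finite element methods have reliable and efficient
estimators, and they attain the best algebraic rate available in their own mesh
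class, up to data oscillation \cite{Stevenson2007,Cascon2008}.
Theorem~\ref{thm:law} gives greedy networks an analogue of the first property,
with estimator $T_n^{1/2}$ and target-dependent constants.
Theorem~\ref{thm:main} shows that the second property fails. The exponent
$\gamma_m$ still exceeds the degree-$k$ finite element exponent $(k+1-m)/d$.

\paragraph{Comparison with related greedy and shallow-network results.}
The rate $n^{-1/2}$ for general dictionaries is due to DeVore and Temlyakov
\cite{DeVoreTemlyakov1996}. Siegel and Xu \cite{SiegelXuOGA} improved it using
metric entropy; see also \cite{LiSiegel2024} and, for weak and randomized
selection, \cite{XuXu2024}. Their proof bounds
$\sum_j\|(I-P_{j-1})\sigma_{\theta_j}\|^{-2}$ from below, and $S_n$ is a
geometric counterpart of this sum. Their sharpness example uses a specially
chosen dictionary in $\ell^2$. On the critical Besov classes, the only earlier
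lower bound for greedy training known to us is the best-approximation bound of
\cite{Wang2026}. The algorithm can also be viewed as $f$-greedy kernel
interpolation on $\Theta$ \cite{WSH2023}. Separation of greedily chosen
points, for target-independent rules, was studied in \cite{DSW2005}.

The closest result to Theorem~\ref{thm:law}(i) is due to Liu, Mao, and Xu
\cite{LiuMaoXu2026}. They prove an $L^2$ lower bound of order
$n^{-1/2}\underline h^{\,k+1/2}$, where $\underline h$ is the minimal
antipodal separation of the parameters. They assume $f\in H^r$ with
$r>(d+2k+1)/2$, and that all hyperplanes meet a fixed interior set. A greedy
run may select very close parameters, antipodal parameters, and hyperplanes
near the boundary. Theorem~\ref{thm:law}(i) allows all three and replaces the
minimal separation by a power mean.

\paragraph{Contribution and proof structure.}
There are two main new estimates. Section~\ref{sec:upper} bounds $S_n$ from
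above along greedy runs. Section~\ref{sec:lower-lemmas} bounds the
coefficients of an arbitrary network in terms of $S_n$ and its error. This
second estimate replaces the coefficient budget of \cite{Wang2026}, which the
algorithm does not impose. Section~\ref{sec:lower-proof} combines the two. Our
test functions are compactly supported variants of ridgelets \cite{Candes1999}.
The rows of bumps and the count of direction--bias cells come from
\cite{Wang2026}; we apply them to the maximal correlation.

\section{Lemmas and proof for the upper bound}\label{sec:upper}

The correlation of a residual with the dictionary vanishes at all earlier
parameters and is nearly maximal at the next one. We first measure the energy
needed for such a change over a short distance.

\begin{lemma}[Cost of a peak near a zero]\label{lem:peak}
Let $t>0$. Suppose that $v\perp V_j$, $\|v\|_*\le4t$, and
$|\langle v,\sigma_{\theta_{j+1}}\rangle|\ge\nu t$. Then
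$\|v\|\ge c_\nu t\rho_{j+1}^{-\beta}$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto\sigma_\theta\in H^m(\Omega)$ is of class $C^{k-m,1/2}$;
see \cite{SiegelXu2024} and \cite[proof of Lemma~2.12]{Wang2026}. The reason
is that its least regular derivatives are smooth multiples of half-space
indicators, and moving a hyperplane by $\rho$ sweeps out volume $O(\rho)$.
Hence $\Phi(\theta)=\langle v,\sigma_\theta\rangle$ has H\"older norm
$\|\Phi\|_{C^\beta(\Theta)}\lesssim\|v\|$.

Put $\rho=\rho_{j+1}$. If $\rho=1$, use
$\nu t\le\|\Phi\|_\infty\lesssim\|v\|$. Otherwise $\Phi$ has a zero at
distance $\rho$ from $\theta_{j+1}$. For $m=k$ this gives
$\nu t\lesssim\rho^{1/2}\|v\|$. For $m<k$, the Landau--Kolmogorov
interpolation inequality for H\"older norms \cite[Appendix~A]{Hormander1976}
gives
\[
 \nu t\lesssim\rho\|\Phi\|_{C^1}
 \lesssim\rho\|\Phi\|_\infty^{1-1/\beta}\|\Phi\|_{C^\beta}^{1/\beta}
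 \lesssim\rho\,t^{1-1/\beta}\|v\|^{1/\beta}.
\]
Each of these inequalities implies the claim.
\end{proof}

The sequence $t_j$ need not be monotone. We therefore apply the lemma to
differences of residuals whose maximal correlations are comparable.

\begin{lemma}[Separation of greedy parameters]\label{lem:separation}
Let $J$ be a finite nonempty set of indices and let $B>0$. Suppose that every
$j\in J$ satisfies $t_j>0$, the inequality in \eqref{eq:selection}, and
$\|r_j\|^2\le Bt_j$. Then
\[
 \sum_{j\in J}\rho_{j+1}^{-2\beta}\le\frac{C_\nu B}{\min_{j\in J}t_j}.
\]
The constant is independent of $f$ and $B$. Nothing is assumed about the
selections at indices outside $J$.
\end{lemma}

\begin{proof}
Fix $t>0$, and let $j_1<\cdots<j_L$ be the indices in $J$ with $t\le t_j<2t$.
Put $v_i=r_{j_i}-r_{j_{i+1}}$ for $i<L$ and $v_L=r_{j_L}$. Since the spaces
$V_j$ are nested, these vectors are pairwise orthogonal. Their sum is
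$r_{j_1}$. Moreover, $v_i\perp V_{j_i}$ and $\|v_i\|_*\le4t$. All residuals
after $r_{j_i}$ are orthogonal to $\sigma_{\theta_{j_i+1}}$, so
\[
 |\langle v_i,\sigma_{\theta_{j_i+1}}\rangle|
 =|\langle r_{j_i},\sigma_{\theta_{j_i+1}}\rangle|\ge\nu t.
\]
Lemma~\ref{lem:peak} yields
\[
 c_\nu^2t^2\sum_{i=1}^L\rho_{j_i+1}^{-2\beta}
 \le\sum_{i=1}^L\|v_i\|^2=\|r_{j_1}\|^2\le2Bt.
\]
Divide by $c_\nu^2t^2$ and sum over $t=2^l\min_Jt_j$, $l\ge0$.
\end{proof}

This proves one half of the error law. It also recovers the known greedy rate.

\begin{proposition}[Upper bounds along a run]\label{prop:upper}
Any $n$ distinct parameters satisfy $S_n\gtrsim n^{2\gamma}$. If they are the
first $n$ parameters of a $\nu$-run for $f\in\Lv$, then
\begin{equation}\label{eq:upper}
 \|r_n\|^2\le\|f\|_{\Lv}T_n\le C_\nu\|f\|_{\Lv}^2S_n^{-1}
 \lesssim\|f\|_{\Lv}^2n^{-2\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
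Put $h=S_n^{-1/(d+2\beta)}\le1$. The parameters with $\rho_j\ge h$ are
$h$-separated, so there are $O(h^{-d})$ of them. At most
$S_nh^{2\beta}=h^{-d}$ indices have $\rho_j<h$. Hence $n\lesssim h^{-d}$,
which is the first assertion. The first inequality in \eqref{eq:upper} follows
from \eqref{eq:basic}, because $\|r_j\|$ is nonincreasing. The second is
Lemma~\ref{lem:separation} with $J=\{0,\ldots,n-1\}$ and $B=\|f\|_{\Lv}$.
\end{proof}

\section{Lemmas for the lower bounds}\label{sec:lower-lemmas}

The networks in this section are arbitrary. We begin with two consequences of
the standard Fourier--Radon representation; compare
\cite[Section~3]{LiWang2026}.

\begin{lemma}[Smooth functions and their affine images]\label{lem:smooth}
Let $W\in C_c^\infty(\R^d)$. For all $v\in H^m(\Omega)$, invertible matrices
$\mathsf A$, and vectors $x_*$,
\[
 |\langle v,W\rangle|\le C_W\int_\Theta|\langle v,\sigma_\theta\rangle|\,d\theta,
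 \qquad
 \|W(\mathsf A\,\cdot+x_*)\|_{\Lv}\le C_W(1+\|\mathsf A\|)^k.
\]
\end{lemma}

\begin{proof}
Fourier inversion gives $W(x)=\int_{\Sph^{d-1}}F_\omega(\omega\cdot x)\,d\omega$,
where $F_\omega$ is real and
$\widehat F_\omega(r)=c_d|r|^{d-1}\widehat W(r\omega)$. For each $l\ge0$, the
function $r^l\widehat F_\omega(r)$ is bounded in $L^1(\R)\cap H^1(\R)$,
uniformly in $\omega$. Thus $F_\omega^{(l)}$ is uniformly bounded in
$L^\infty\cap L^1$.

Choose $\zeta\in C_c^\infty(-b_0,b_0)$ with $\zeta(t)=1$ for
$|t|\le\sup_\Omega|x|$. For smooth $U$, a unit vector $e$, and $x\in\Omega$,
Taylor's formula gives
\[
 U(e\cdot x)=\frac1{k!}\int_{-b_0}^{b_0}(\zeta U)^{(k+1)}(b)\,\sigma_{(e,b)}(x)\,db.
\]
Taking $U=F_\omega$ and $e=\omega$ represents $W$ by a bounded density on
$\Theta$, which proves the first estimate. For the second, take
$\lambda=|\mathsf A^T\omega|$, $e=\mathsf A^T\omega/\lambda$, and
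$U(t)=F_\omega(\lambda t+\omega\cdot x_*)$. Then $\|U\|_\infty\le C_W$ and
$\|U^{(l)}\|_{L^1}\le C_W\lambda^{l-1}$ for $1\le l\le k+1$. Therefore
$\|(\zeta U)^{(k+1)}\|_{L^1}\le C_W(1+\lambda)^k$, and we integrate over
$\omega$.
\end{proof}

\subsection{Graph coordinates and plates}

Fix a ball $B(x_0,7R_0)\subset\Omega$. A \emph{chart} is a Cartesian
coordinate system $x=(x_1,x')$ with origin $x_0$ and unit length $R_0$. Points,
integrals, and derivatives will refer to the chart. The inner product, the
dictionary, and the numbers $\rho_j$ keep their original meaning. Constants
may depend on the chart. Put
\[
 \mathcal C=\{|x_1|\le4,\ |x'|\le1\},\qquad
 \ell_z(x')=s+u\cdot x'\quad\text{for }z=(s,u)\in\R\times\R^{d-1}.
\]

In the chart, $\sigma_\theta=R_0^k(\tilde\omega\cdot x-\tilde b)_+^k$, where
$|\tilde\omega|=1$ and $\theta\mapsto(\tilde\omega,\tilde b)$ is linear and
invertible. If $\tilde\omega_1=0$, the ridge does not depend on $x_1$.
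Otherwise its hyperplane is the graph of $\ell_z$ for a unique $z=z(\theta)$.
The identity $(-t)_+^k=(-t)^k-(-1)^kt_+^k$ then gives
\begin{equation}\label{eq:graph}
 \sigma_\theta\equiv\tau_\theta\,(x_1-\ell_{z(\theta)}(x'))_+^k\pmod{\Pi_k},
 \qquad|\tau_\theta|\le R_0^k.
\end{equation}
Here $(\tilde\omega,\tilde b)=\pm(1,-u,s)/\sqrt{1+|u|^2}$. Since $\tilde b$ is
bounded, two parameters with the same sign of $\tilde\omega_1$ satisfy
\begin{equation}\label{eq:lipschitz}
 |\theta-\theta'|\lesssim|z(\theta)-z(\theta')|.
\end{equation}

For smooth $\varphi$ supported in $\mathcal C$ define
\[
 [v,\varphi]=\frac{(-1)^{k+1}}{k!}\int v\,\partial_1^{k+1}\varphi\,dx,
 \qquad
 \Rad\varphi(z)=\int\varphi(\ell_z(x'),x')\,dx'.
\]
By \eqref{eq:graph}, $[\sigma_\theta,\varphi]=\tau_\theta\Rad\varphi(z(\theta))$.
This pairing is zero if $\tilde\omega_1=0$. With $\kappa=k+1-m=\beta+1/2$, we
obtain
\begin{equation}\label{eq:pairing}
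 |[v,\varphi]|\lesssim\|v\|_{\Lv}\|\Rad\varphi\|_\infty,
 \qquad
 |[v,\varphi]|\lesssim\|v\|\,\|\partial_1^\kappa\varphi\|_{L^2}.
\end{equation}

Fix an integer $N>d$. Let $E=E_0^{(N)}$, where $E_0\in C_c^\infty(-1,1)$ is
chosen so that $E^{(k+1+2m)}=1$ on $[-1/2,1/2]$. Let $\chi\ge0$ be smooth,
supported in $|x'|<1$, and equal to one for $|x'|\le1/2$. For $|y|\le2$ and
$0<\delta\le1$, the \emph{plate}
\[
 \varphi_{y,\delta}(x)=E\Bigl(\frac{x_1-\ell_y(x')}{\delta}\Bigr)\chi(x')
\]
is supported in $\mathcal C$. Constants in estimates involving plates depend
on $N$.

\begin{lemma}[Localization and almost orthogonality of plates]\label{lem:plates}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $\Rad\varphi_{y,\delta}(z)=\Psi((z-y)/\delta)$ for a fixed
smooth $\Psi\not\equiv0$ with
\[
 |\Psi(z)|+|\nabla\Psi(z)|\lesssim(1+|z|)^{-N}.
\]
The formula and the decay persist if $E$ is replaced by one of its derivatives
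and $\chi$ by any fixed smooth function supported in $|x'|<1$.
\item We have $\|\partial_1^\kappa\varphi_{y,\delta}\|_{L^2}\lesssim\delta^{-\beta}$.
If $\delta\le\delta'\le|y-y'|/2$, then
\[
 \Bigl|\int\partial_1^\kappa\varphi_{y,\delta}\,
 \partial_1^\kappa\varphi_{y',\delta'}\,dx\Bigr|
 \lesssim(\delta\delta')^{-\beta}\Bigl(\frac{\delta}{|y-y'|}\Bigr)^{N-1}.
\]
\item For $W\in C_c^\infty(\R^d)$ we have $|[W,\varphi_{y,\delta}]|\le C_W\delta^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula in (a) holds with $\Psi(s,u)=\int E(s+u\cdot x')\chi(x')\,dx'$.
This function is nonzero because $\Psi(s,0)=E(s)\int\chi$. It vanishes unless
$|s|\le1+|u|$. Integrating by parts $N$ times in the direction $u/|u|$ gives
$|\Psi|\lesssim|u|^{-N}$. The same argument applies to the stated variants,
and hence to $\nabla\Psi$.

The norm bound in (b) follows by scaling. The substitution
$x_1=\ell_{y'}(x')+\delta't$ turns the integral into
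\[
 (\delta\delta')^{-\beta}\Bigl(\frac{\delta'}\delta\Bigr)^{1/2}
 \int_{-1}^1E^{(\kappa)}(t)\,
 \widetilde\Psi\Bigl(\frac{y'-y+\delta'te_1}{\delta}\Bigr)dt,
\]
where $\widetilde\Psi$ is built from $E^{(\kappa)}$ and $\chi^2$. Now use (a)
and $(\delta'/\delta)^{1/2}\le|y-y'|/\delta$. For (c), move $k+1+N$
derivatives in $x_1$ onto $W$.
\end{proof}

\subsection{Coefficient bounds for an arbitrary network}

Let $g=\sum_{j=1}^nc_j\sigma_{\theta_j}$ have distinct parameters. Fix any
number $S\ge S_n$ and put $h=S^{-1/(d+2\beta)}\le1$. Then $n\le S$, and
$n\lesssim h^{-d}$ by Proposition~\ref{prop:upper}. Let $Z$ be the set of
those points $z(\theta_j)$ that are defined, and put
$a_z=\sum_{z(\theta_j)=z}c_j\tau_{\theta_j}$. Then
\begin{equation}\label{eq:network}
 [g,\varphi]=\sum_{z\in Z}a_z\Rad\varphi(z).
\end{equation}

Nearly antipodal parameters give nearly equal points of $Z$, and $S_n$ does
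not control their distance. We treat such points in pairs. We also assign a
separate scale to each pair or single point.

\begin{lemma}[Groups and their scales]\label{lem:groups}
The set $Z$ has a partition into groups $K$ of one or two points, each of
diameter less than $1/3$, with the following properties. There are points
$z_K\in K$ and numbers $0<h_K\le h$ such that, with $R_{KL}=|z_K-z_L|$,
\begin{gather}
 h_K\le R_{KL}\le6\dist(K,L)\qquad(K\ne L),\label{eq:group-distance}\\
 \sum_Kh_K^{-2\beta}\lesssim S,\qquad
 \sup_L\sum_{K\ne L}\Bigl(\frac{h_K}{R_{KL}}\Bigr)^{2d+2\beta}\lesssim1.
 \label{eq:group-sums}
\end{gather}
In particular, $h_K\gtrsim S^{-1}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a preliminary scale.}
For $z\in Z$, let $\lambda(z)$ be the minimum of $h$ and the radius of the
smallest closed ball about $z$ containing three points of $Z$. Set
$\lambda=h$ if $\#Z<3$. The function $\lambda$ is $1$-Lipschitz.

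Let $r<h$, and tile $\R^d$ by cubes $Q$ of side $r$. If $Q$ contains a point
with $\lambda(z)\le r$, then the closed concentric cube $3Q$ contains
$N_Q\ge3$ points of $Z$. Consider the indices $j$ with $z(\theta_j)\in3Q$. By
\eqref{eq:lipschitz}, all of them satisfy $\rho_j\le Cr$, except possibly the
first index for each sign of $\tilde\omega_1$. This gives at least
$N_Q-2\ge N_Q/3$ such indices. The cubes $3Q$ have bounded overlap, so
\[
 \#\{z:\lambda(z)\le r\}\lesssim\#\{j:\rho_j\le Cr\},\qquad r<h.
\]
Integration against $r^{-2\beta-1}dr$ yields
\begin{equation}\label{eq:lambda-sum}
 \sum_{z\in Z}\lambda(z)^{-2\beta}\lesssim S_n+nh^{-2\beta}\lesssim S.
\end{equation}

\textbf{Step 2: the groups.}
Call distinct points $z,z'$ partners if
$|z-z'|<\frac14\max\{\lambda(z),\lambda(z')\}$. The Lipschitz property then
gives $|z-z'|<\frac13\min\{\lambda(z),\lambda(z')\}$. By the definition of
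$\lambda$, each point has at most one partner. The groups are the pairs of
partners and the remaining single points.

If $z,z'$ are partners and $w$ lies in another group, then
$|z-z'|<\lambda(z')/3\le\frac43|z'-w|$. Hence $|z-w|\le\frac73|z'-w|$. Choose
$z_K\in K$ arbitrarily. Two applications of the last inequality give
$R_{KL}\le6\dist(K,L)$. With $\lambda_K=\lambda(z_K)/4$, we also have
$R_{KL}\ge\max\{\lambda_K,\lambda_L\}$.

\textbf{Step 3: regularization of the scales.}
For $K\ne L$ put $m_{KL}=(\lambda_K/R_{KL})^d(\lambda_L/R_{KL})^\beta$. The
open balls $B(z_K,\lambda_K/2)$ are disjoint, and
$|y-z_L|\le\frac32R_{KL}$ on the ball about $z_K$. Therefore
\begin{equation}\label{eq:m-sum}
 \sum_{K\ne L}m_{KL}\lesssim\lambda_L^\beta
 \int_{|y|\ge\lambda_L/2}|y|^{-d-\beta}\,dy\lesssim1.
\end{equation}
Define
\[
 h_K^{-2\beta}=\lambda_K^{-2\beta}+\sum_{L\ne K}m_{KL}\lambda_L^{-2\beta}.
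\]
Then $h_K\le\lambda_K$, which completes \eqref{eq:group-distance}. The first
estimate in \eqref{eq:group-sums} follows from \eqref{eq:lambda-sum} and
\eqref{eq:m-sum}. The second follows from \eqref{eq:m-sum} and
\[
 \Bigl(\frac{h_K}{R_{KL}}\Bigr)^{2d+2\beta}
 \le\Bigl(\frac{\lambda_K}{R_{KL}}\Bigr)^{2d}
 \Bigl(\frac{\lambda_L}{R_{KL}}\Bigr)^{2\beta}m_{KL}^{-1}=m_{KL}.
\]
The last assertion holds because $2\beta\ge1$ and $S\ge1$.
\end{proof}

Write a group as $K=\{z,z'\}$, with coefficients $a=a_z$ and $a'=a_{z'}$. For
a single point use $z'=z$ and $a'=0$. Define its response to a function $\Phi$
and its mass at scale $\delta$ by
\[
 g_K(\Phi)=a\Phi(z)+a'\Phi(z'),\qquad
 \alpha_K(\delta)=|a+a'|+|a-a'|\min\Bigl\{1,\frac{|z-z'|}\delta\Bigr\}.
\]
The next lemma shows that one plate detects this mass.

\begin{lemma}[Response of one group]\label{lem:response}
For every $\Phi\in C^1(\R^d)$,
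\begin{equation}\label{eq:response}
 |g_K(\Phi)|\le\alpha_K(\delta)
 \sup_{\dist(w,K)\le\delta}\bigl(|\Phi(w)|+\delta|\nabla\Phi(w)|\bigr).
\end{equation}
There are $\bar c,\bar C>0$, depending only on $\Psi$, and a point $y$ such
that
\[
 \dist(y,K)\le\bar C\delta,\qquad
 \bigl|g_K\bigl(\Psi((\cdot-y)/\delta)\bigr)\bigr|\ge\bar c\,\alpha_K(\delta).
\]
\end{lemma}

\begin{proof}
The estimate \eqref{eq:response} follows from
\begin{equation}\label{eq:even-odd}
 g_K(\Phi)=\frac{a+a'}2\bigl(\Phi(z)+\Phi(z')\bigr)
 +\frac{a-a'}2\bigl(\Phi(z)-\Phi(z')\bigr).
\end{equation}
For the second assertion rescale to $\delta=1$. Uniformly in $v\in\R^d$,
\[
 \|\Psi+\Psi(\cdot+v)\|_{L^2}\gtrsim1,\qquad
 \|\Psi-\Psi(\cdot+v)\|_{L^2}\gtrsim\min\{1,|v|\}.
\]
Indeed, both norms are continuous in $v$ and tend to $\sqrt2\|\Psi\|_{L^2}$ at
infinity. They are positive for $v\ne0$, since $|\Psi|$ is not periodic. As
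$v\to0$, the first tends to $2\|\Psi\|_{L^2}$. The second equals
$\|v\cdot\nabla\Psi\|_{L^2}+o(|v|)$, and no directional derivative of $\Psi$
vanishes identically.

Put $U(y)=g_K(\Psi(\cdot-y))$. The two terms in \eqref{eq:even-odd} are
orthogonal in $L^2(dy)$, so $\|U\|_{L^2}\gtrsim\alpha_K(1)$. By
\eqref{eq:response}, $|U(y)|\lesssim\alpha_K(1)(1+\dist(y,K))^{-N}$. For large
$\bar C$, at least half of $\|U\|_{L^2}^2$ therefore comes from the set
$\dist(y,K)\le\bar C$. This set has bounded volume, which proves the claim.
\end{proof}

Call a group \emph{active} if one of its hyperplanes meets $\mathcal C$. Only
active groups contribute to \eqref{eq:network}. Restriction to a line gives a
rough bound for their masses.

\begin{lemma}[Polynomial bound for an active group]\label{lem:rough}
There is an integer $C_0=C_0(d,k)\ge1$ such that every active group satisfies
\[
 \alpha_K(\delta)\lesssim\delta^{-1}S^{C_0}(1+|z_K|)^{C_0}\|g\|,
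 \qquad0<\delta\le1.
\]
\end{lemma}

\begin{proof}
Label $K=\{z,z'\}$ so that $(\ell_z(\bar x'),\bar x')\in\mathcal C$ for some
$\bar x'$. Let $\mathcal B\subset\R^{d-1}$ be the ball about $\bar x'$ of
radius $r=1/(4+4|z|)$. On $\mathcal B$ we have $|x'|\le5/4$ and
$|\ell_z|,|\ell_{z'}|\le5$. Also $[-6,6]\times\mathcal B\subset\Omega$.

For $v=(s,u)\ne0$ we have
$\sup_{\mathcal B}|\ell_v|=|\ell_v(\bar x')|+r|u|\gtrsim r|v|$. Since $\ell_v$
is affine, the set where $|\ell_v|\le\eta r|v|$ occupies a fraction $O(\eta)$
of $\mathcal B$. Apply this with $\eta=c/n$ to the at most $2n$ nonzero
differences between a point of $K$ and a point of $Z$. For small $c$, at least
half of the points $x'\in\mathcal B$ avoid all these sets. Among them choose
one with
\[
 \|g(\cdot,x')\|_{L^2(-6,6)}\lesssim r^{-(d-1)/2}\|g\|.
\]
On this line, $\partial_1^{k+1}g/k!$ is the sum of point masses $a_w$ at the
knots $\ell_w=\ell_w(x')$, $w\in Z$. Distinct groups are at distance
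$\gtrsim S^{-1}$ by Lemma~\ref{lem:groups}. Hence the knots of all other
groups are at distance at least $\xi=c'rS^{-2}\le1$ from $\ell_z$ and
$\ell_{z'}$. In addition, $|\ell_z-\ell_{z'}|\ge cr|z-z'|/S$.

Let $\zeta\in C_c^\infty(-1,1)$ equal one on $[-1/2,1/2]$. If
$|\ell_z-\ell_{z'}|\ge\xi/2$, test with $\zeta(2(x_1-\ell_z)/\xi)$ and
$\zeta(2(x_1-\ell_{z'})/\xi)$. This isolates $a$ and $a'$. Otherwise test with
$\zeta((x_1-\ell_z)/\xi)$ and $(x_1-\ell_z)\zeta((x_1-\ell_z)/\xi)$. This
isolates $a+a'$ and $a'(\ell_{z'}-\ell_z)$. Each isolated quantity is
$O(\xi^{-k-1}r^{-(d-1)/2}\|g\|)$. In both cases,
\[
 |a+a'|+|a-a'|\,|z-z'|\lesssim Sr^{-1}\xi^{-k-1}r^{-(d-1)/2}\|g\|,
\]
and the lemma follows.
\end{proof}

We now test all groups near the origin at once. The rough bound enters only
through a negligible remainder.

\begin{proposition}[Local coefficient estimate]\label{prop:local}
Let $f\in\Lv$ and $W\in C_c^\infty(\R^d)$. For every $\Phi\in C^1(\R^d)$
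supported in $|z|\le1/2$,
\[
 \Bigl|\sum_{z\in Z}a_z\Phi(z)\Bigr|
 \le\|\Phi\|_{C^1}\Bigl(CS^{1/2}\|f-g\|+C\|f-W\|_{\Lv}+Ch\|g\|+C_Wh\Bigr).
\]
The constant $C$ is independent of $f,W,g,S$, and $C_W$ is independent of
$f,g,S$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the test function.}
Put $M=(C_0+3)(d+2\beta)+1$ and use plates of order $N=M+C_0+1$. Then
$N-1\ge2d+2\beta$. For a small constant $\eta>0$, to be fixed in Step~2, set
\[
 \delta_K=\eta h_K,\qquad\alpha_K=\alpha_K(\delta_K),\qquad
 w_K=(1-|z_K|)_+^M.
\]
Below, $K$ ranges over groups with $w_K>0$, and $L$ over active groups. Every
such $K$ is active. Let $y_K$ be the point given by Lemma~\ref{lem:response}
at scale $\delta_K$. For small $\eta$ we have $|y_K|\le2$. Choose signs so
that $\varphi_K=\pm\varphi_{y_K,\delta_K}$ satisfies
$g_K(\Rad\varphi_K)\ge\bar c\alpha_K$, and put $\varphi=\sum_Kw_K\varphi_K$.

By \eqref{eq:group-distance}, for small $\eta$ and $L\ne K$, the point $y_K$
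is at distance at least $R_{KL}/12$ from the $(\bar C+1)\delta_L$-neighborhood
of $L$. Hence \eqref{eq:response} and Lemma~\ref{lem:plates}(a) give
\[
 |g_L(\Rad\varphi_K)|\lesssim\alpha_L\Bigl(1+\frac{\delta_L}{\delta_K}\Bigr)
 \Bigl(\frac{\delta_K}{R_{KL}}\Bigr)^N
 \lesssim\alpha_L\Bigl(\frac{\delta_K}{R_{KL}}\Bigr)^{N-1},
\]
with constants independent of $\eta$.

\textbf{Step 2: absorption of the cross terms.}
Since $w_K\le2^M(w_L+R_{KL}^M)$, the identity \eqref{eq:network} implies
\[
 \bar c\sum_Kw_K\alpha_K\le|[g,\varphi]|
 +C\sum_L\alpha_L\sum_{K\ne L}(w_L+R_{KL}^M)
 \Bigl(\frac{\delta_K}{R_{KL}}\Bigr)^{N-1}.
\]
By \eqref{eq:group-sums}, the terms containing $w_L$ sum to at most
$C\eta\sum_Lw_L\alpha_L$. Fix $\eta$ so small that this is at most half of the
left side.

For the other terms, note that $1+|z_L|\le2+R_{KL}\le3R_{KL}/\delta_K$. Thus
\[
 R_{KL}^M\Bigl(\frac{\delta_K}{R_{KL}}\Bigr)^{N-1}
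 =\delta_K^M\Bigl(\frac{\delta_K}{R_{KL}}\Bigr)^{C_0}
 \lesssim h^M(1+|z_L|)^{-C_0}.
\]
There are at most $S^2$ pairs $(K,L)$, and $\delta_L^{-1}\lesssim S$. By
Lemma~\ref{lem:rough}, these terms sum to at most
$CS^{C_0+3}h^M\|g\|=Ch\|g\|$. Consequently,
\begin{equation}\label{eq:mass}
 \sum_Kw_K\alpha_K\lesssim|[g,\varphi]|+h\|g\|.
\end{equation}

\textbf{Step 3: the size of the test function.}
For distinct groups of positive weight, $|y_K-y_L|\ge R_{KL}/12$. We may
assume $\eta\le1/24$, so that Lemma~\ref{lem:plates}(b) applies. Together with
\eqref{eq:group-sums} and Schur's test, it gives
\[
 \|\partial_1^\kappa\varphi\|_{L^2}^2\lesssim\sum_K\delta_K^{-2\beta}\lesssim S.
\]
Given $z\in\R^d$, let $y_L$ be a nearest plate center. Then
$|z-y_K|\ge|y_K-y_L|/2\ge R_{KL}/24$ for $K\ne L$. Lemma~\ref{lem:plates}(a)
and \eqref{eq:group-sums} therefore give $\|\Rad\varphi\|_\infty\lesssim1$.
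Finally, Lemma~\ref{lem:plates}(c) gives $|[W,\varphi]|\le C_Wnh^N\le C_W'h$.
Write $g=(g-f)+(f-W)+W$ and apply \eqref{eq:pairing}:
\begin{equation}\label{eq:tested}
 |[g,\varphi]|\le CS^{1/2}\|f-g\|+C\|f-W\|_{\Lv}+C_W'h.
\end{equation}

A group meeting the support of $\Phi$ has $|z_K|\le5/6$, and so
$w_K\ge6^{-M}$. The proposition follows from \eqref{eq:response},
\eqref{eq:mass}, and \eqref{eq:tested}.
\end{proof}

\section{Proof of the lower bounds and completion of the main theorem}
\label{sec:lower-proof}

We first prove the error law. It reduces each lower bound for the error to an
upper bound for $S_n$ or a lower bound for $T_n$. The first reduction gives
the saturating run, and the second gives the bound for all runs.

\subsection{The two-sided error law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Since $\Omega$ is connected and $f\notin\Pi_k$, some distributional derivative
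$D^\alpha f$ with $|\alpha|=k+1$ is nonzero. Choose $x_0\in\Omega$ in its
support, and $R_0$ with $B(x_0,7R_0)\subset\Omega$. There is a test function
$\phi=D^\alpha\phi_0$, with $\phi_0$ supported in $B(x_0,R_0/8)$, such that
$\int f\phi=1$. It annihilates $\Pi_k$.

Choose finitely many charts at $x_0$ and an even smooth partition of unity
$\{\pi_i\}$ on $\Sph^{d-1}$, so that each direction in the support of $\pi_i$
has slope $|u|<1/4$ in the $i$th chart. In that chart put
\[
 \Phi_i(z)=\pi_i(\omega_z)\int(x_1-\ell_z(x'))_+^k\,\phi(x)\,dx,
\]
where $\omega_z$ is a unit normal to the graph of $\ell_z$. This function is
smooth. It vanishes unless $|u|<1/4$ and the graph meets $\{|x|<1/8\}$, so it
is supported in $|z|\le1/2$.

Let $g=P_nf=\sum_jc_j\sigma_{\theta_j}$, and let $a_z^{(i)}$ be its
coefficients in the $i$th chart. By \eqref{eq:graph},
\[
 \int g\phi=\sum_i\sum_jc_j\pi_i(\omega_j)\int\sigma_{\theta_j}\phi
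 =\sum_i\sum_za_z^{(i)}\Phi_i(z).
\]
Apply Proposition~\ref{prop:local} in each chart, and use $\|g\|\le\|f\|$. For
every $S\ge S_n$ and $W\in C_c^\infty(\R^d)$ we obtain
\[
 1=\int(f-g)\phi+\int g\phi
 \le C_f\Bigl(S^{1/2}\|f-g\|+\|f-W\|_{\Lv}+(\|f\|+C_W)S^{-1/(d+2\beta)}\Bigr).
\]
The constant $C_f$ does not depend on $W$. Since $f\in\Lv^0$, we can fix $W$
with $C_f\|f-W\|_{\Lv}\le1/4$. Next choose $S_*\ge1$ so that the last term
contributes at most $1/4$ for $S\ge S_*$. Taking $S=S_*S_n$ proves (i).

By (i), no run stops. By (i) and \eqref{eq:upper},
\[
 c_fS_n^{-1}\le\|r_n\|^2\le\|f\|_{\Lv}T_n\le C_\nu\|f\|_{\Lv}^2S_n^{-1}.
\]
This is (ii).
\end{proof}

\subsection{A saturating weak run}

At each step there are two possibilities. Either many parameters are nearly
optimal, and we can choose one far from its predecessors, or the maximal
correlation is much larger than the squared error. Steps of the second kind
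contribute only a small fraction of $S_n$.

\begin{theorem}[Saturation for weak selection]\label{thm:saturation}
For every $f\in\Lv^0\setminus\Pi_k$ there are $\nu_f,c>0$ and a $\nu_f$-run
with $\|r_n\|\ge cn^{-\gamma}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Let $C_*$ be the constant of Lemma~\ref{lem:separation} for $\nu=1$, and
define $D>0$ by $D^2=2C_*/c_f$. Fix $W\in C_c^\infty(\R^d)$ with
$\|f-W\|_{\Lv}\le1/(2D)$. With $C_W$ from Lemma~\ref{lem:smooth}, put
$\nu_f=\min\{1,(4DC_W)^{-1}\}$.

Suppose that distinct $\theta_1,\ldots,\theta_j$ have been selected. Then
$t_j>0$ by Theorem~\ref{thm:law}(i) and \eqref{eq:basic}.

\textbf{Case 1: $t_j\le D\|r_j\|^2$.}
By \eqref{eq:duality} and Lemma~\ref{lem:smooth},
\[
 \frac{t_j}D\le\langle r_j,f\rangle
 \le\frac{t_j}{2D}+C_W\int_\Theta|\langle r_j,\sigma_\theta\rangle|\,d\theta.
\]
The integral is therefore at least $2\nu_ft_j$. Its integrand is at most
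$t_j$, so the set where $|\langle r_j,\sigma_\theta\rangle|\ge\nu_ft_j$ has
measure at least $\nu_f$. The balls of radius $\rho$ about the earlier
parameters have total measure $O(j\rho^d)$. We can thus select $\theta_{j+1}$
in this set with $\rho_{j+1}\gtrsim(\nu_f/(j+1))^{1/d}$.

\textbf{Case 2: $t_j>D\|r_j\|^2$.}
We select an exact maximizer of the correlation.

This defines a $\nu_f$-run. The indices $j<n$ in Case~1 contribute at most
$C_f'n^{1+2\beta/d}=C_f'n^{2\gamma}$ to $S_n$. Those in Case~2 satisfy
$t_j>D\|r_n\|^2$. Lemma~\ref{lem:separation}, with $\nu=1$ and $B=1/D$, bounds
their contribution by $C_*D^{-2}\|r_n\|^{-2}$. Theorem~\ref{thm:law}(i) now
gives
\[
 c_f\|r_n\|^{-2}\le S_n\le C_f'n^{2\gamma}+\frac{c_f}2\|r_n\|^{-2}.
\]
Absorbing the last term proves the theorem.
\end{proof}

\subsection{One target for all runs}

Fix a chart and a nonzero $\psi\ge0$ in $C_c^\infty(B(0,1/4))$. Put
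$J_i=\lfloor2^{i-\sqrt i}\rfloor$, and choose $i_0\ge2$ with
$\sum_{i\ge i_0}2^{1-\sqrt i}\le1$. Place disjoint open intervals side by side
in $(0,1)$, in order of increasing $i\ge i_0$, using $J_i$ intervals of radius
$2^{-i}$ for each $i$. Denote their centers by $s_{i,l}$, and define
\begin{equation}\label{eq:target}
 f_p(x)=\sum_{i\ge i_0}2^{-i(k+1/p)}\sum_{l=1}^{J_i}
 \psi\bigl(2^i(x-s_{i,l}e_1)\bigr).
\end{equation}
The bumps have disjoint supports that accumulate at one point. Hence $f_p$ is
smooth away from that point and compactly supported in $\Omega$.

For $0<p<1$ and $0<q\le1$, any sum of $J$ translates of
$2^{-ik}\psi(2^i\cdot)$ has $B_{p,q}^{k+d/p}$ quasi-norm $O(J^{1/p})$,
uniformly in $i\ge0$. This is a standard atomic estimate; a direct proof is
given in \cite[Lemmas~2.4 and~2.6]{Wang2026}. The $i$th row of
\eqref{eq:target} therefore has quasi-norm $O(2^{-\sqrt i/p})$. The power
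$\min\{p,q\}$ of the quasi-norm is subadditive, so
$f_p\in B_{p,q}^{k+d/p}(\Omega)$ for every $0<q\le1$. By
\eqref{eq:embedding}, $f_p\in\Lv^0\setminus\Pi_k$.

\begin{theorem}[Lower bound for the maximal correlation]\label{thm:correlation}
Let $0<p<1$, $0<\nu\le1$, and $\eps>0$. There is $n_0$ such that every
$\nu$-run for $f_p$ satisfies
\[
 T_n\ge n^{-\gamma_m-G_{p,m}-\eps},\qquad n\ge n_0.
\]
\end{theorem}

\begin{proof}
Fix $0<\vartheta<1/4$. Constants in this proof may depend on $\vartheta$ and
$f_p$. Put
\[
 Q=d(\gamma_m+G_{p,m})=d+2(k-m)+\frac1p.
\]
For large $n$, let $H=2^{-i}$ be the largest dyadic number with
$H^{-d(1-2\vartheta)}\ge n$. We claim that $T_n\ge t:=H^{Q+\vartheta}$.

Suppose not, and let $j<n$ be the first index with $t_j<t$. For large $n$ we
have $j\ge1$, since $t_0=\|f_p\|_*>0$. Then $T_j\ge t$, and \eqref{eq:upper}
gives $S_j\le S:=C/t$. We apply Section~\ref{sec:lower-lemmas} to the network
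$g=P_jf_p$ with this value of $S$. Note that $\|g\|\le\|f_p\|$.

\textbf{Step 1: an unvisited cell.}
The set
\[
 Y=\{(s_{i,l},u):1\le l\le J_i,\ u\in H\mathbb Z^{d-1},\ |u|\le1\}
\]
is $H$-separated and has $\#Y\gtrsim2^{-\sqrt i}H^{-d}$. Each point of $Z$ is
within distance $H^{1-\vartheta}$ of $O(H^{-\vartheta d})$ points of $Y$.
Since $\#Z\le n$, at most $CH^{-d+\vartheta d}$ points of $Y$ are this close to
$Z$. For large $n$ this is less than $\#Y$. Hence there is $y=(s,u)\in Y$ with
$\dist(y,Z)\ge H^{1-\vartheta}$. Put
\[
 \phi=\partial_1^{k+1}\varphi_{y,H},
\]
where the order $N$ of the plate will be fixed in Step~3, independently of $n$.

The function $H^{k+1}\phi$ is the composition of $E^{(k+1)}(x_1)\chi(x')$ with
an invertible affine map whose linear part has norm $O(H^{-1})$. By
Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:test-norm}
 \|\phi\|_{\Lv}\lesssim H^{-2k-1}.
\end{equation}
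Integration by parts in the inner product gives
\[
 \langle v,\phi\rangle=\int v\,\Lambda\phi\,dx
 =(-1)^{k+1}k!\,[v,\Lambda\varphi_{y,H}].
\]
Here $\Lambda$ is, up to a constant Jacobian, the operator
$\sum_{|\alpha|\le m}(-1)^{|\alpha|}D^{2\alpha}$ written in the chart. It has
constant coefficients and is elliptic of order $2m$. Let $\Lambda_{2m}$ be the
homogeneous polynomial defining its principal part.

\textbf{Step 2: the response of the target.}
Consider a bump of \eqref{eq:target} with center $s'e_1\ne se_1$ and scale
$H'$. Then $|s-s'|\ge H+H'$, so on its support
\[
 |x_1-\ell_y(x')|\ge|s-s'|-\frac{\sqrt2}4H'>H.
\]
The plate therefore meets only the bump centered at $se_1$. On that bump,
$\chi=1$ and $|x_1-\ell_y(x')|<H/2$. By the choice of $E$, we have there
\[
 \Lambda\phi=H^{-k-1-2m}\bigl(\Lambda_{2m}(1,-u)+O(H)\bigr).
\]
Ellipticity gives $|\Lambda_{2m}(1,-u)|\gtrsim1$. Since $\int\psi>0$, for large
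$n$,
\begin{equation}\label{eq:signal}
 |\langle f_p,\phi\rangle|\gtrsim H^{k+1/p}H^dH^{-k-1-2m}=H^{Q-2k-1}.
\end{equation}

\textbf{Step 3: the response of the network.}
The function $\Lambda\varphi_{y,H}$ is a fixed finite sum of plates built from
derivatives of $E$ and $\chi$, with coefficients $O(H^{-2m})$. For an active
group $K$ put $D_K=\dist(y,K)/H\ge H^{-\vartheta}$. Then $D_K\ge2$ for large
$n$, and $1+|z_K|\lesssim D_K$. Lemma~\ref{lem:plates}(a), the estimate
\eqref{eq:response} with $\delta=H$, and Lemma~\ref{lem:rough} give
\[
 |g_K(\Rad\Lambda\varphi_{y,H})|\lesssim H^{-2m}\alpha_K(H)D_K^{-N}
 \lesssim H^{-2m-1}S^{C_0}D_K^{C_0-N}.
\]
There are at most $S$ groups. For $N>C_0$ it follows that
\[
 |\langle g,\phi\rangle|\lesssim
 H^{-2m-1-(C_0+1)(Q+\vartheta)+\vartheta(N-C_0)}.
\]
Since $C_0$ does not depend on $N$, we can fix $N$ so that this exponent is at
least $Q-2k$. The response of the network is then negligible compared with
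\eqref{eq:signal}.

\textbf{Step 4: conclusion.}
By \eqref{eq:duality}, \eqref{eq:test-norm}, and the last two steps,
\[
 t_j\ge\frac{|\langle f_p-g,\phi\rangle|}{\|\phi\|_{\Lv}}\gtrsim H^Q.
\]
For large $n$ this contradicts $t_j<H^{Q+\vartheta}$. None of the thresholds on
$n$ depends on the run. We have proved
\[
 T_n\ge H^{Q+\vartheta}\gtrsim n^{-(Q+\vartheta)/(d(1-2\vartheta))}
\]
for all large $n$. The exponent $(Q+\vartheta)/(d(1-2\vartheta))$ tends to
$\gamma_m+G_{p,m}$ as $\vartheta\to0$, and the theorem follows.
\end{proof}

\subsection{Completion of the proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take $f_p$ from \eqref{eq:target}. Theorems~\ref{thm:law}(ii)
and~\ref{thm:correlation} give
\[
 \|r_n\|\gtrsim T_n^{1/2}\ge n^{-(\gamma_m+G_{p,m}+\eps)/2},\qquad n\ge n_0.
\]
For $n<n_0$ use $\|r_n\|\ge\|r_{n_0}\|$.

Part (ii) follows from Theorem~\ref{thm:saturation} and
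Proposition~\ref{prop:upper}.

The upper bound in (iii) follows from Proposition~\ref{prop:upper} and
\eqref{eq:embedding}. For the lower bound, fix a nonzero
$f\in C_c^\infty(\Omega)$ and put $\nu_0=\nu_f$. The run from (ii) is a
$\nu$-run for every $\nu\le\nu_0$ and for every nonzero multiple of $f$. A
suitable multiple lies in the unit ball of $B_{p,q}^{k+d/p}(\Omega)$.
\end{proof}

\section*{Conclusion}

For $d\ge3$ and $p_\dagger<p<1$, orthogonal greedy training does not attain
the best $n$-term exponent on the critical Besov classes. One fixed target
shows this at all large widths and for all runs. For small weakness parameters
the worst-case order is exactly $n^{-\gamma_m}$, as on the whole variation
ball.

For exact selection, the worst-case exponent lies between $\gamma_m$ and
$\min\{A_m,(\gamma_m+G_{p,m})/2\}$, where $A_m$ is Wang's angular bound. By
Theorem~\ref{thm:law}, its determination depends on how fast $S_n$ grows, that
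is, on how strongly the selected parameters cluster. This remains open.

\end{document}
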